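# Incentivizing Honesty without Payments: Competitors Can Learn Exactly What Can Be Learned Online

Claude

*Autonomous unpublished manuscript*

## Abstract

Firms that pool their data can all obtain better models. But a firm that profits from its rivals' errors has a reason to submit corrupted data. Existing remedies use payments, assume a known statistical model, restrict the possible lies, or give only approximate incentives. We determine what can be learned with none of these concessions, for supervised prediction under the squared loss. Any online learner with regret $R(T)$ on a convex class yields a mechanism for $N\ge4$ players with $n$ samples each, whose excess risk is $O((R(Nn)+1)/(Nn))$. In this mechanism no single player can change the expected risk of any model, whatever they report and whatever the data distribution. Conversely, a class that is not online learnable admits no honest mechanism with vanishing excess risk. For binary classes, competitors can therefore learn without payments if and only if the Littlestone dimension is finite, whereas with payments finite VC dimension suffices.

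## 1 Introduction

Collaborative learning helps most when the participants work on the same prediction task, and such participants are often competitors. Dorner, Konstantinov, Pashaliev and Vechev (2023) model this conflict as a game in which each player gains from the accuracy of their own model and from the errors of the other models. They show that plain averaging collapses in this game, and that side payments restore honesty against certain families of attacks.

They also give a mechanism without payments, which acts as a learning algorithm that is robust because nobody wants to attack it. That result is limited in three ways. It covers only mean estimation. It excludes attacks that use knowledge of the true mean. It also caps how far players may ignore the server, since a player who discards the server's answer cannot be punished through it (their Remark 5.3). This leaves the basic question open: *which learning problems can competitors solve together, without money, when they can lie arbitrarily?*

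Robust learning does not settle the question. It makes the damage from one liar small, but a competitor prefers small damage to none. Every player then has a reason to lie, and the honest majority that robustness requires is lost.

**Contributions** We answer the question for distribution-free prediction under the squared loss. Our mechanism does not punish liars. Instead, it makes the expected effect of every lie exactly zero.

* We convert any online learner for a convex class into an exactly honest mechanism without payments. Its excess risk is the usual online-to-batch rate for all $Nn$ samples, up to an absolute constant (Theorem 5.1). This covers mean estimation, linear regression and kernel regression.
* We prove that online learnability is necessary, even for approximate honesty (Theorem 6.1). Together, the two theorems characterize the honestly learnable classes (Corollary 6.2).
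* We show that exact guarantees of this kind cannot extend to hard classification, general strongly convex optimization, or colluding pairs (Proposition 6.3).

## 2 Related work

**Game theory and collaborative learning** The closest work is that of Dorner et al. (2023), whose rewards we adopt. Chakarov et al. (2024) and Chen and Wang (2026) use payments to obtain approximate truthfulness in SGD against attacks that rescale gradients or add noise. Chen, Zhu and Kandasamy (2023) allow arbitrary strategies and need no money, but their exact result is for Gaussian means, and their players wish to save sampling costs rather than hurt each other. Clinton et al. (2025) handle general data, exactly when a prior is known and approximately otherwise. Colin-Mourre et al. (2026) study competing firms that can understate the size of their datasets but not falsify them. Strategyproof regression (Dekel et al., 2010) concerns agents who disagree about labels. To our knowledge, no earlier work gives exact, distribution-free incentives against arbitrary sabotage without payments, or characterizes when they are possible.

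**Robustness and online learning** Work on untrusted data sources (Qiao and Valiant, 2018; Konstantinov et al., 2020) bounds the damage that an adversary causes, whereas we need it to vanish. Our characterization parallels the equivalence between private and online learning (Alon et al., 2019; Bun et al., 2020), with different proofs. We use game values as potentials, as in Rakhlin et al. (2012), and the view of regret as a Jensen gap from Abernethy et al. (2009).

**Scoring rules** We show that the expected loss of an honest mechanism must be tangent to its own risk function. This is the form that Savage (1971) found for proper scoring rules. That scores computed from finitely many samples are polynomials in the distribution is also central to Frongillo et al. (2023).

## 3 Competitive supervised learning

### 3.1 General framework

**Formal setup** Let $\mathcal X$ be a feature space, taken to be countable to avoid questions of measurability. Each of $N$ players holds a dataset $Z^i$ of $n$ points. All points are drawn independently from an unknown distribution $\mathcal D$ on $\mathcal X\times[0,1]$. A model $h:\mathcal X\to[0,1]$ has loss $\ell(h,(x,y))=(h(x)-y)^2$ and risk $f_{\mathcal D}(h)=\mathbb E_{z\sim\mathcal D}\,\ell(h,z)$.

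Each player reports $n$ points to a server. A *mechanism* maps the reports to random models $h^1,\dots,h^N$ and sends $h^i$ to player $i$. There are no payments. The *excess risk* of the mechanism for a class $\mathcal H$ of models is
$$\sup_{\mathcal D}\ \max_i\Big(\mathbb E f_{\mathcal D}(h^i)-\inf_{h\in\mathcal H}f_{\mathcal D}(h)\Big),$$
evaluated at truthful reports. The models $h^i$ need not lie in $\mathcal H$.

**Players' strategies** An *attack* is any randomized map from $Z^i$ to a report. It may depend on $\mathcal D$. A *defense* is a fallback rule: based on $Z^i$, and without inspecting $h^i$, the player decides whether their final model $\theta^i$ is $h^i$ or a model of their own. In particular, players may ignore the server completely.

**Players' rewards** For weights $\lambda_i>0$, player $i$ receives
$$\mathcal R^i=\frac1{N-1}\sum_{j\ne i}f_{\mathcal D}(\theta^j)-\lambda_i f_{\mathcal D}(\theta^i).$$

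**Definition 1.** A mechanism is *$\epsilon$-honest* if the following holds for every $\mathcal D$ and $i$. Suppose the other players report truthfully and use the models they receive. Then, conditionally on almost every $Z^i$, no misreport raises the expected reward of player $i$ by more than $\epsilon$. This must hold both when $i$ uses $h^i$ and when $i$ discards it. The mechanism is *honest* if $\epsilon=0$.

The second case matters because a player who is already well informed has no use for the server's model, but can still hurt the others.

### 3.2 Online learning

In the online problem, a deterministic learner picks $h_t\in\mathcal H$ and then sees an arbitrary point $z_t$. Let $R(T)$ be the infimum over learners of the worst-case regret
$$\sum_t\ell(h_t,z_t)-\inf_{h\in\mathcal H}\sum_t\ell(h,z_t)$$
on sequences of length at most $T$. The function $R$ is nonnegative and nondecreasing.

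Consider a complete binary tree whose internal nodes carry pairs $(x,s)\in\mathcal X\times\mathbb R$. It is *$\alpha$-shattered* if for every root-to-leaf path some $h\in\mathcal H$ satisfies $h(x)\ge s+\alpha/2$ at each right turn and $h(x)\le s-\alpha/2$ at each left turn. The supremum of the depths of such trees is the sequential fat-shattering dimension $\mathrm{sfat}_\alpha(\mathcal H)$. A class is online learnable exactly when this is finite for all $\alpha>0$ (Rakhlin et al., 2015). For $\{0,1\}$-valued classes, $\mathrm{sfat}_1$ is the Littlestone dimension.

## 4 A single-sample version of the game: mean estimation

We first illustrate how a lie can have no effect on the expected error. Suppose $N\ge3$ players each hold one point in the unit ball of $\mathbb R^d$ and want to estimate the mean $\mu$. Let $x_1,\dots,x_K$ be the $K=N-1$ reports of a player's rivals, with average $\bar x$ and sample variance $\hat\sigma^2=\frac1{K-1}\sum_j\|x_j-\bar x\|^2$. The server sends $\bar x$ plus centered noise of variance $\frac1{K-1}-\frac{\hat\sigma^2}{K}\ge0$. Given the reports, the mean squared error is
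$$\|\bar x-\mu\|^2+\frac1{K-1}-\frac{\hat\sigma^2}K=\frac1{K-1}+\frac1{K(K-1)}\sum_{j\ne l}\langle x_j-\mu,\,x_l-\mu\rangle .$$
If at most one player lies, every inner product has an independent centered factor. The expected error is therefore exactly $1/(N-2)$, whatever the lie.

The server keeps a small reserve of noise and spends less of it when the reports disagree. Two difficulties arise in general. For a typical learner, no such correction exists. Moreover, the reserve has to be as small as the error of learning from $Nn$ samples, although a liar controls $n$ of them.

## 5 An honest mechanism for every online learnable class

**Theorem 5.1.** *Let $\mathcal H$ be convex, $N\ge4$ and $n\ge1$. There is a mechanism, depending only on $\mathcal H$, $N$ and $n$, in which $h^j$ does not depend on the report of player $j$ and the following holds. For every $\mathcal D$ there is a number*
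$$L^\star(\mathcal D)\le\inf_{h\in\mathcal H}f_{\mathcal D}(h)+O\!\left(\frac{R(Nn)+1}{Nn}\right)$$
*such that $\mathbb Ef_{\mathcal D}(h^j)=L^\star(\mathcal D)$ for all $j$, whenever at most one player misreports. The implied constant is absolute.*

Truthful reporting is thus an exact best response for every distribution, all weights $\lambda_i$ and every profile of defenses. If each player also picks the fallback rule that minimizes their own risk within some given family, the result is a Nash equilibrium. A lie does not help even a player who postprocesses $h^i$ arbitrarily, because it leaves the joint law of $(Z^i,h^i)$ unchanged.

The proof, given in Appendix A, has three steps.

1. From the value of the online game we build a learner whose expected risk does not depend on any *single sample*.
2. We choose its training set from three groups of players. The choice keeps the damage from a lying *group* small, while the training set remains exactly i.i.d. if everyone is honest.
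3. We cancel the remaining damage with noise. The server does not know who lies, so one statistic must estimate the damage correctly for all three suspects at once. The property from the first step makes this possible.

**Corollary 5.2.** *For $N\ge4$ there are honest mechanisms with the following guarantees.*

*(a) For estimating the mean of a distribution on $[0,1]^d$, the mean squared error is $O(d/(Nn))$. Honesty persists if each player $i$ mixes the server's estimate with their own sample mean, using any weight $\beta^i\in[0,1]$.*

*(b) If $\mathcal H$ is a closed convex subset of a $d$-dimensional space of functions, the excess risk is $O(d\log(Nn)/(Nn))$.*

*(c) If $\mathcal H$ is a closed convex subset of the ball of radius $B\ge1$ in a reproducing kernel Hilbert space with kernel bounded by $1$, the excess risk is $O(B/\sqrt{Nn})$.*

Up to the logarithm in (b), these are the usual worst-case rates for $Nn$ clean samples. For bounded i.i.d. data, part (a) removes both the restriction on attacks and the cap on $\beta^i$ from Theorem 5.2 of Dorner et al. (2023).

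## 6 Beyond online learnable classes: payments are necessary

Write $\lambda=\min_i\lambda_i$.

**Theorem 6.1.** *Let $\mathcal H$ be any class, $N\ge2$ and $\alpha\in(0,1]$. Consider an $\epsilon$-honest mechanism with $\epsilon(1+1/\lambda)\le\alpha^2/(16Nn)$.*

*(a) If $\mathrm{sfat}_\alpha(\mathcal H)=\infty$, its excess risk is at least $\alpha^2/16$.*

*(b) If $\alpha=1$ and $\mathcal H$ is binary with Littlestone dimension at least $d\ge1$, its excess risk is at least $\frac1{16}\big(1-e^{-(d-1)/(8Nn)}\big)$.*

Intuitively, honesty prevents a single sample from helping the model, since withholding that sample would be sabotage. Moving probability mass onto a point that the model gets wrong must therefore raise the risk, and a shattered tree keeps supplying such points. The proof is in Appendix B. It also applies to interactive protocols, because a player can always follow a protocol using fabricated samples.

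**Corollary 6.2.** *For any class $\mathcal H$, the following are equivalent.*

1. *For every $\delta>0$, there are $N\ge2$, $n$ and an honest mechanism with excess risk at most $\delta$.*
2. *There are honest mechanisms for all $N\ge4$ and $n$, with excess risk tending to zero as $Nn\to\infty$.*
3. *$\mathcal H$ is online learnable.*

*For a binary class of Littlestone dimension $d\ge2$, with $N\ge4$ and $\delta\le1/32$, excess risk $\delta$ requires $Nn=\Omega(d/\delta)$ samples, and $O(d/\delta^2)$ suffice.*

**What payments add** With payments, any learning algorithm can be made honest by transfers based on realized losses, in the spirit of Mezzetti (2004). Train $h^j$ without the report of player $j$. Then charge player $i$ the average over $j\ne i$ of the loss of $h^j$ on the first point reported by $j$. In expectation, this cancels the first term of $\mathcal R^i$. Hence finite VC dimension suffices with payments. Without them, competitors cannot even learn thresholds on the rationals.

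**Limits of exact honesty** Finally, we explain the scope of Theorem 5.1. Call a learner on the players' reports *safe* if, for every finitely supported $Q$, no single player can raise its expected risk under $Q$ by reporting other points of the support. In an honest mechanism, the model of a uniformly random player is safe, whatever the bounded loss (see the proof of Lemma B.1).

**Proposition 6.3.** *In each of the following cases a safe learner learns nothing, in the sense that its expected loss at each test point is the same for all finitely supported training distributions.*

*(a) Its output is always the constant $0$ or the constant $1$.*

*(b) The loss is the strongly convex function $a\theta^2-2c\theta$, with model $\theta\in[-1,1]$ and data $(a,c)\in\{1,2\}\times\{-1,1\}$.*

*(c) It remains safe against every pair of colluding players.*

By (a), the ability to output probabilities is essential. Some restriction on the rivals' defenses is also essential: if a learner stays safe under every postprocessing into $\{0,1\}$, the law of its output does not depend on the distribution. By (b), exact honesty without payments is impossible for general strongly convex optimization.

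## 7 Conclusion

Under the squared loss, competitors who can lie arbitrarily can learn without payments exactly the online learnable classes, and for convex classes they can do so at the online-to-batch rate. The result is information-theoretic. Our mechanism receives raw samples from a common distribution, and we do not claim that it is computationally efficient. Honesty is a weak best response, which is unavoidable (see the proof of Lemma B.1), and other equilibria may exist. Efficient mechanisms, heterogeneous data and the exact dependence on $\delta$ in Corollary 6.2 remain open.

## A Proofs on the mechanism

**Outlook** Sections A.1–A.3 carry out the three steps described in Section 5, and Section A.4 combines them. All constants hidden in $O(\cdot)$ are absolute.

**Definitions** The server replaces each reported label $y$ by an independent Bernoulli$(y)$ label. For honest data, this shifts the risk of every model by the same constant $\mathbb E\,y(1-y)$. We may therefore assume binary labels, and we write $P$ for the distribution. We also replace $\mathcal H$ by its closure under pointwise convergence. This makes it compact, does not increase $R$, and preserves $\inf_h f_P(h)$.

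Datasets are multisets, $+$ denotes their union, and random subsets are subsets of positions. For a function $a$ of one point, put $a(V)=\sum_{z\in V}a(z)$. Let
$$g(V)=\min_{h\in\mathcal H}\ell(h,V),\qquad \bar g(V)=g(V)/|V|.$$
The function $g$ is superadditive, and it is concave in the multiplicities. Set
$$k=2\lfloor Nn/360\rfloor,\qquad b=k/2,\qquad r=\frac{R(9k)+1}{b}.$$
If $k=0$, or if $r$ exceeds a small absolute constant, the constant model $1/2$ proves Theorem 5.1. We therefore assume that $k\ge2$ and that $r$ is sufficiently small.

The *profile* of a random model $h$ is the function $z\mapsto\mathbb E\,\ell(h,z)$. It determines the expected risk under every distribution, so it is enough to construct profiles. Profiles form a convex set.

**Lemma A.1.** *Suppose that for every $x$ we have $a(x,0)+a(x,1)\le1$, and some $p\in[0,1]$ satisfies $a(x,y)\ge(p-y)^2$ for both $y$. Then $a$ is a profile. In particular, every constant in $[1/4,1/2]$ is a profile.*

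*Proof.* Fix $x$, write $a_y=a(x,y)$, and put $u=(1+a_0-a_1)/2$. The first condition gives $a_0\le u$. The second gives $(1-\sqrt{a_0})^2\le(1-p)^2\le a_1$, that is, $u\le\sqrt{a_0}$. Hence $u^2\le a_0\le u$, and some mixture of the point mass at $u$ and Bernoulli$(u)$ has mean $u$ and second moment $a_0$. A prediction drawn from it has expected losses $a_0$ and $1-2u+a_0=a_1$. ∎

**Lemma A.2.** *If $V$ is a uniform $t$-subset of $U$, then $t\bar g(U)-R(t)\le\mathbb Eg(V)\le t\bar g(U)$.*

*Proof.* For the upper bound, evaluate the minimizer for $U$ on $V$.

For the lower bound, let $V'$ consist of $t$ draws from $U$ with replacement. Every online learner has expected loss at least $t\bar g(U)$ on $V'$, so $\mathbb Eg(V')\ge t\bar g(U)-R(t)$. We now use the comparison of Hoeffding (1963). Form $V$ by completing the distinct positions of $V'$ to a $t$-set uniformly at random. By symmetry, given $V$, each of its positions has expected multiplicity one in $V'$. Concavity gives $\mathbb Eg(V')\le\mathbb Eg(V)$. ∎

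### A.1 Removing the influence of one sample

**Lemma A.3.** *There is a function $\Phi$ on multisets with $g-R(b)\le\Phi\le g$ such that, for every $S$:*

*(a) some $h\in\mathcal H$ satisfies $\Phi(S+z)-\Phi(S)\ge\ell(h,z)-r$ for all $z$;*

*(b) $\Phi(S+(x,0))+\Phi(S+(x,1))\le2\Phi(S)+1$ for all $x$.*

*Proof.* Define $\Gamma_0=g$ and
$$\Gamma_{j+1}(S)=\min\Big\{g(S),\ \sup_{h\in\mathcal H}\inf_z\big[\Gamma_j(S+z)-\ell(h,z)\big]\Big\}.$$
Then $\Gamma_j(S)$ is the value of an online game that the adversary stops after at most $j$ rounds. The learner's payoff is $g(S+z_1+\dots+z_t)-\sum_{s\le t}\ell(h_s,z_s)$. Superadditivity and the definition of $R$ give $g-R(j)\le\Gamma_j\le g$. Put $\Phi=\frac1b\sum_{j=0}^{b-1}\Gamma_j$.

For (a), choose $h_j$ with $\Gamma_j(S+z)-\ell(h_j,z)\ge\Gamma_{j+1}(S)-1/b$ for all $z$, and let $h$ be the average of the $h_j$. Averaging over $j$ and using convexity of the loss,
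$$\Phi(S+z)-\Phi(S)\ge\ell(h,z)+\frac{\Gamma_b(S)-\Gamma_0(S)-1}b\ge\ell(h,z)-r .$$

For (b), note that $g$ has the property, because $\ell(h,(x,0))+\ell(h,(x,1))\le1$. Minima and averages preserve it. Suppose that $\Gamma_j$ has it. For any $h_0,h_1\in\mathcal H$ and any $z$,
$$\Gamma_j(S+z)-\ell\Big(\frac{h_0+h_1}2,z\Big)\ge\frac12\sum_{y\in\{0,1\}}\big[\Gamma_j(S+(x,y)+z)-\ell(h_y,z)\big]-\frac12 .$$
Take the infimum over $z$ and then the supremum over $h_0,h_1$. This shows that the second term in the definition of $\Gamma_{j+1}$ has the property, which completes the induction. ∎

Put $\rho=45r$.

**Lemma A.4.** *To each multiset $S$ with $|S|\ge k$ one can assign a profile $s_S$ and a number $\hat L(S)$ such that:*

*(a) $s_S\ge\ell(h_S,\cdot)-\rho$ for some $h_S\in\mathcal H$.*

*(b) $|\hat L(U)-\bar g(U)|\le\rho$. If $S$ and a further point $z$ are drawn from $U$ without replacement, then $\mathbb Es_S(z)=\hat L(U)$.*

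*(c) The value $L(P)=\mathbb E_{S\sim P^q}\hat L(S)$ does not depend on $q\ge k$. If $z$ and the points of $S$ are i.i.d. from $P$, except that one point of $S$ may be fixed arbitrarily, then $\mathbb Es_S(z)=L(P)$.*

*Proof.* Let $S_t$ be a uniform $t$-subset of $S$, and put $a_t(S)=\mathbb E\Phi(S_t)/t$. By Lemmas A.2 and A.3,
$$\bar g(S)-2r\le a_t(S)\le\bar g(S)\qquad(b\le t\le k).\tag{1}$$
For $b<t\le k$ let $w_t=1/(A(t-1))$, where $A\ge1/2$ is chosen so that the weights sum to one. Define
$$s^0_S(z)=\sum_tw_t\big[\mathbb E\Phi(S_{t-1}+z)-(t-1)a_t(S)\big].$$
With $\zeta=40r$, set
$$s_S=(1-\zeta)s^0_S+\tfrac38\zeta,\qquad \hat L(S)=(1-\zeta)\sum_tw_ta_t(S)+\tfrac38\zeta .$$

Since $\mathbb E\Phi(S_{t-1})=(t-1)a_{t-1}(S)$, telescoping gives
$$s^0_S(z)=\sum_tw_t\,\mathbb E\big[\Phi(S_{t-1}+z)-\Phi(S_{t-1})\big]+\frac{a_b(S)-a_k(S)}A .$$
By (1), the last term is at most $4r$ in absolute value. Lemma A.3 and convexity now give $s^0_S\ge\ell(h_S,\cdot)-5r$ for some $h_S\in\mathcal H$, as well as $s^0_S(x,0)+s^0_S(x,1)\le1+8r$. Since $\zeta/8=5r$, it follows that
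$$s_S\ge(1-\zeta)\ell(h_S,\cdot)+\tfrac\zeta4\ge\ell\big((1-\zeta)h_S+\tfrac\zeta2,\ \cdot\,\big),$$
$$s_S(x,0)+s_S(x,1)\le1+8r-\tfrac\zeta4\le1 .$$
So $s_S$ is a profile by Lemma A.1, and (a) holds.

The first claim of (b) follows from (1). For the second, $S_{t-1}+z$ is a uniform $t$-subset of $U$. The $t$-th bracket in the definition of $s^0_S$ therefore has mean $ta_t(U)-(t-1)a_t(U)=a_t(U)$.

For (c), let $B_t$ be the mean of $\Phi$ on $t$ i.i.d. points, so that $\mathbb Ea_t(S)=B_t/t$ for i.i.d. $S$. Let $B_t+D_t$ be the mean of $\Phi$ on the fixed point together with $t-1$ i.i.d. points, with $D_t=0$ if no point is fixed. For $q=|S|$, the $t$-th bracket has mean
$$\Big(B_t+\frac{t-1}qD_t\Big)-\frac{t-1}t\Big(B_t+\frac tqD_t\Big)=\frac{B_t}t. \qquad∎$$

Define
$$e(S,V)=s_S(V)+\rho|V|-g(V).$$
This is nonnegative by Lemma A.4(a), and it is subadditive in $V$. Suppose that $S$ and $V$ are uniform disjoint subsets of any multiset, with fixed sizes $|S|\ge k$ and $|V|\le9k$. Then Lemmas A.2 and A.4(b) give
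$$\mathbb E\,e(S,V)\le2\rho|V|+R(|V|)=O(kr).\tag{2}$$

### A.2 Bounding the influence of one group

Fix a sequence $W$ of $9k$ points. A *block* is a set of $3k$ positions, and $\nu$ is the uniform distribution on blocks. Let $\omega=(X_1,X_2,X_3)$ be a uniform ordered partition into blocks. For blocks $S$ and $X$, put $c(S,X)=e(S,W\setminus(S\cup X))$.

**Lemma A.5.** *There is a rule $\kappa(\cdot\mid\omega)$ for drawing a block $S$, invariant under reordering of $X_1,X_2,X_3$, such that:*

*(i) the marginal law of $S$ is $\nu$;*

*(ii) $\kappa(\cdot\mid\omega)\le2\nu+\sum_j\delta_{X_j}$ as measures;*

*(iii) $\mathbb E[c(S,X_i)\mid X_i=X]=O(kr)$ for every $i$ and every block $X$.*

*Proof.* Invariance can be obtained at the end by averaging over the six reorderings. The rules satisfying (i) and (ii) form a compact convex set. By the minimax theorem and $c\ge0$, it suffices to show the following: for each function $\xi\ge0$ on blocks with $\mathbb E_\nu\xi=1$, some such rule has
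$$\mathbb E\sum_i\xi(X_i)\,c(S,X_i)=O(kr).$$
Let $K\xi(X)=\mathbb E[\xi(X_2)\mid X_1=X]$ and $\psi=\sum_{j\ge0}2^{-j}K^j\xi$. Then $\psi\ge\xi$, $\mathbb E_\nu\psi=2$ and $K\psi\le2\psi$. We prove the bound with $\psi$ in place of $\xi$.

*The rule.* Let $J$ be the first index minimizing $\psi(X_j)$, and put $\psi_{\min}=\psi(X_J)$. Call $\omega$ *unbalanced* if $\psi(X_i)>24\psi_{\min}$ for some $i$. In that case choose $S=X_J$. Markov's inequality and $K\psi\le2\psi$ give
$$\Pr[\text{unbalanced},\ J=j\mid X_j=X]\le2\cdot\tfrac1{12}.$$
Summing over $j$, the measure $\mu(X)=\Pr[\text{unbalanced},\ X_J=X]$ is at most $\nu/2$. Write $|\mu|\le1/2$ for its total mass. If $\omega$ is balanced, draw $S$ from $(\nu-\mu)/(1-|\mu|)\le2\nu$. This rule satisfies (i) and (ii).

*Its cost.* Let $S'\sim\nu$ be independent of $\omega$. The quantity to be bounded is at most
$$\sum_{i\ne j}\mathbb E\,\psi(X_i)c(X_j,X_i)+\sum_j\mathbb E\,\psi_{\min}\,c(X_j,X_j)+48\sum_i\mathbb E\,\psi_{\min}\,c(S',X_i).$$
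We use one observation repeatedly. If $Y\ge0$ and $\mathbb E[Y\mid X_i]=O(kr)$ for some $i$, then $\mathbb E\psi_{\min}Y\le\mathbb E\psi(X_i)Y=O(kr)$.

Let $\{i,j,l\}=\{1,2,3\}$. We have $c(X_j,X_i)=e(X_j,X_l)$, whose mean given $X_i$ is $O(kr)$ by (2). This bounds the first sum. The second is bounded in the same way, using $c(X_j,X_j)\le e(X_j,X_i)+e(X_j,X_l)$.

For the third sum, let $Y_l=X_l\setminus S'$ for $l=1,2,3$. Let $j$ be the first index maximizing $|S'\cap X_j|$, and put $S''=S'\cap X_j$, so that $|S''|\ge k$. Then
$$c(S',X_i)\le\sum_le(S',Y_l)=e(S',W\setminus S')+g(W\setminus S')-\sum_lg(Y_l)\le e(S',W\setminus S')+\sum_le(S'',Y_l),$$
where the last step uses $e(S'',W\setminus S')\ge0$.

The first term on the right is independent of $\omega$ and has mean $O(kr)$ by (2). For the term $e(S'',Y_l)$, condition on the three sizes $|S'\cap X_1|,|S'\cap X_2|,|S'\cap X_3|$, which are independent of $\omega$. Condition also on a block $X_q$ with $q\notin\{j,l\}$. Then $S''$ and $Y_l$ are uniform disjoint subsets of $W\setminus X_q$ with fixed sizes, so (2) and the observation apply. ∎

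Fix such a rule for every $W$. The *selection learner* receives three datasets of size $3k$ and shuffles their points uniformly into a sequence $W$. It lets $\omega$ record the positions of the three datasets, draws $S\sim\kappa(\cdot\mid\omega)$, and outputs the profile $s_S$. Write $\mathrm{risk}(X,P)$ for its expected risk when one dataset is $X$ and the other two are i.i.d. from $P$. By invariance, it does not matter which one is $X$.

**Lemma A.6.** *There is a function $\varphi(X,T)$ of multisets of sizes $3k$ and $7k$ such that:*

*(a) $\mathbb E_{T\sim P^{7k}}\,\varphi(X,T)=\mathrm{risk}(X,P)-L(P)$ for all $X$ and $P$;*

*(b) $|\varphi|\le c_1r$ everywhere, for an absolute constant $c_1$;*

*(c) for any $U$ of size $10k$ and any position $u$ in $U$, the average of $\varphi(X,U\setminus X)$ over the $3k$-subsets $X\ni u$ is zero.*

*Proof.* Split $T$ uniformly into two datasets of size $3k$ and a test set $V$ of size $k$. Run the selection learner on $X$ and the two datasets, and put
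$$\varphi(X,T)=\mathbb E\,s_S(V)/k-\hat L(T).$$
Part (a) is immediate.

*Part (b).* By Lemmas A.2 and A.4(b), $|k\varphi-\mathbb Ee(S,V)|\le2\rho k+R(k)$. It therefore suffices to show that $\mathbb Ee(S,V)=O(kr)$.

Let $Y$ be the part of $W$ outside $X$ and $S$. Given $W$ and the positions of $X$, the other two blocks form a uniform partition of the remaining positions. Hence $\mathbb Ee(S,Y)=O(kr)$ by Lemma A.5(iii).

It remains to bound $\mathbb E(e(S,V)-e(S,Y))_+$. By Lemma A.5(ii), at the cost of a constant factor we may take $S$ to be a uniform block or a fixed one of the three datasets. In each of these cases, given $S$ and $U=V+Y$, the set $V$ is a uniform $k$-subset of $U$. Also $|U|\ge4k$.

Condition on $S$ and $U$. Let $h^*$ minimize the loss on $U$, and put
$$d=d_1+d_2,\qquad d_1=s_S+\rho-\ell(h_S,\cdot),\qquad d_2=\ell(h_S,\cdot)-\ell(h^*,\cdot).$$
Here $0\le d_1\le2$ and $|d_2|\le2|h_S-h^*|$. Optimality of $h^*$ over the convex set $\mathcal H$ gives $d_2(U)\ge\sum_{(x,y)\in U}(h_S(x)-h^*(x))^2$. Therefore
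$$\operatorname{Var}d(V)\le\sum_{z\in U}d(z)^2\le4d_1(U)+8d_2(U)\le8d(U).$$
Since $e(S,Y)\ge d(Y)=d(U)-d(V)$, we have
$$e(S,V)-e(S,Y)\le\big[2d(V)-d(U)\big]+\big[\ell(h^*,V)-g(V)\big].$$
The second bracket is nonnegative and has mean at most $R(k)$ by Lemma A.2. The first vanishes if $d(U)=0$. Otherwise we use $\mathbb Ed(V)\le d(U)/4$ and the inequality $(t-a)_+\le t^2/(4a)$ for $a>0$:
$$\mathbb E\big(2d(V)-d(U)\big)_+\le\mathbb E\Big(2\big(d(V)-\mathbb Ed(V)\big)-\tfrac12d(U)\Big)_+\le\frac{2\operatorname{Var}d(V)}{d(U)}\le16 .$$
As $R(k)+16=O(kr)$, part (b) follows.

*Part (c).* Fix a point $z_0$, and let $X$ consist of $z_0$ and $3k-1$ i.i.d. points from $P$. The selection learner is symmetric, so its risk is unchanged if $z_0$ is instead placed in a uniformly random one of its $9k$ input positions. The input is then exchangeable, so $\omega$ is independent of $W$. By Lemma A.5(i), $S$ is a uniform block. By Lemma A.4(c), the risk is $L(P)$.

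With $z_0$ in position $u$, the average in (c) is a symmetric function of the other $10k-1$ points. By (a), we have just shown that its mean is zero under every i.i.d. law. On a finite support, this mean is a homogeneous polynomial in the probabilities, whose coefficients are positive multiples of the values of the function. All these values are therefore zero. ∎

### A.3 Cancelling the influence of one group

Give each of $m$ positions an independent uniform label in $\{1,2,3\}$, and let $X_i$ be the set of positions with label $i$.

**Lemma A.7.** *Let $F$ be a function on subsets of $[m]$ with $\mathbb EF(X_1)=0$ and $\mathbb E[F(X_1)\mathbf 1_{u\in X_1}]=0$ for every $u$. Then some function $C$ of the labels satisfies*
$$\mathbb E[C\mid X_i]=F(X_i)\quad(i=1,2,3),\qquad\|C\|_\infty\le61\|F\|_\infty .$$

*Proof.* Assume that $\|F\|_\infty\le1$, and identify sets with vectors $x\in\{0,1\}^m$.

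*An exact solution.* Let $KF(X)=\mathbb E[F(X_2)\mid X_1=X]$. The products $\prod_{u\in I}(x_u-\frac13)$ form an orthogonal basis, and $K$ multiplies them by $(-1/2)^{|I|}$. By assumption, $F$ only has components with $|I|\ge2$. Hence the series $G=\sum_{j\ge0}(-2K)^jF$ converges, and $G+2KG=F$. The function $C_0=\sum_iG(X_i)$ thus satisfies $\mathbb E[C_0\mid X_i]=F(X_i)$.

*Its conditional variance.* Fix $X_1$. The set $X_2$ is then described by independent uniform signs $(\sigma_u)_{u\notin X_1}$, and $X_3$ by the opposite signs. We have $K^jF(x)=\mathbb EF(Y)$, where the bits $Y_u$ are independent with means $\frac13+(-\frac12)^j(x_u-\frac13)$.

Take $x$ to be the indicator of $X_2$. The bits $Y_u$ with $u\in X_1$ are independent of $\sigma$, and we average them out. The other bits are marginally independent, with mean $q=\frac13+\frac16(-\frac12)^j\in[\frac14,\frac12]$, and
$$\mathbb E\Big[\frac{Y_u-q}{\sqrt{q(1-q)}}\Bigm|\sigma\Big]=\gamma_j\sigma_u,\qquad\gamma_j^2=\frac{4^{-j}}{4q(1-q)}\le\min\Big\{1,\ \frac43\,4^{-j}\Big\}.$$
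Expand the averaged function in the orthonormal basis of products of these normalized bits. Conditioning on $\sigma$ maps a basis function of degree $t$ to $\gamma_j^t$ times the corresponding product of signs. By Parseval's identity, the part of $K^jF(X_2)$ of degree at least two in $\sigma$ has $L^2$ norm at most $\gamma_j^2$.

The parts of odd degree cancel in $G(X_2)+G(X_3)$. The standard deviation of $C_0$ given $X_1$ is therefore at most
$$2\sum_{j\ge0}2^j\cdot\tfrac43\,4^{-j}=\tfrac{16}3 .$$
It follows that $\mathbb E[C_0^2\mid X_1]\le30$ for every value of $X_1$.

*Clipping and iterating.* Clip $C_0$ to $[-30,30]$. This changes it by at most $C_0^2/120$, so it changes each conditional mean by at most $1/4$. Then subtract the overall mean, which is at most $1/4$ in absolute value, and call the result $C_1$. We have $\|C_1\|_\infty\le30.25$, and the residual $F'=F-\mathbb E[C_1\mid X_1]$ satisfies $\|F'\|_\infty\le1/2$.

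The function $C_1$ is invariant under permutations of the three labels. So the residual is the same for $X_2$ and $X_3$, and $\mathbb E[C_1\mathbf 1_{u\in X_1}]=\frac13\mathbb EC_1=0$. Thus $F'$ again satisfies the hypotheses of the lemma. Repeating the construction on the residuals and summing the geometric series gives $C$. ∎

### A.4 Proofs of Theorem 5.1 and Corollary 5.2

*Proof of Theorem 5.1.* To construct $h^j$, form three disjoint groups of $\lfloor(N-1)/3\rfloor\ge N/6$ players other than $j$. Keep $m=30k\le Nn/6$ reported points from each group. The server then proceeds as follows.

1. It runs the selection learner on uniform $3k$-subsets of the three groups' data, obtaining $s_S$.
2. It labels $m$ positions as in Section A.3. It fills the positions with label $i$ by sampling without replacement from the data of group $i$. Call the resulting sequence $W'$.
3. For $3k\le|X|\le23k$, it defines $F(X)$ as the average of $\varphi(A,B)$ over the $3k$-subsets $A$ of $W'$ inside $X$ and the $7k$-subsets $B$ of $W'$ outside $X$. For other sizes, $F(X)=0$. It evaluates the function $C$ from Lemma A.7 at the labels drawn.
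4. With $\pi=\Pr[3k\le|X_1|\le23k]$ and $\eta=1000c_1r$, it outputs a random model with profile
$$(1-\eta)\,s_S+\eta\Big(\frac38-\frac{(1-\eta)\,C}{\eta\pi}\Big).$$

We first check the hypotheses of Lemma A.7. Condition on an admissible size $|X_1|$. Then $(A,B)$ is a uniform disjoint pair. By Lemma A.6(c), $\varphi(A,B)$ has mean zero given $A\cup B$ and the event $u\in A$. Averaging over $u$, it also has mean zero given $A\cup B$ alone. Given $(A,B)$, the probability that $u\in X_1$ is one if $u\in A$, zero if $u\in B$, and a constant if $u\notin A\cup B$. Both hypotheses follow.

Next, Chebyshev's inequality gives $\pi\ge1/2$, and $|C|\le61c_1r$. The constant in parentheses in step 4 therefore lies in $[1/4,1/2]$. Since $r$ is small, $\eta\le1$. So step 4 specifies a mixture of two profiles, which is again a profile.

Now let group $i$ report arbitrary data, independently of the other two groups, which are honest. Condition on the data of group $i$, and let $A$ be a uniform $3k$-subset of it. The expected risk of $s_S$ is $\mathbb E_A\mathrm{risk}(A,P)$. The honest points are i.i.d., so given $W'$ and $X_i$, the remaining labels are still independent and uniform on the other two values. Lemmas A.7 and A.6(a) then give
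$$\mathbb EC=\mathbb EF(X_i)=\pi\big(\mathbb E_A\mathrm{risk}(A,P)-L(P)\big).$$
The terms involving $A$ cancel in step 4, and
$$\mathbb Ef_P(h^j)=(1-\eta)L(P)+\tfrac38\eta .$$
This value depends neither on $j$ nor on the report of group $i$. A single liar belongs to at most one group, so the value is unaffected by any single misreport.

Finally, Lemma A.4(b) gives $L(P)\le\mathbb E_{U\sim P^k}\,\bar g(U)+\rho\le\inf_hf_P(h)+\rho$. The excess risk is therefore $O(r)=O((R(Nn)+1)/(Nn))$. ∎

*Proof of Corollary 5.2.* The loss is exp-concave, so $R(T)=O(d\log(T+1))$ in case (b) (Hazan et al., 2007). Online gradient descent gives $R(T)=O(B\sqrt T)$ in case (c) (Zinkevich, 2003).

For (a), treat each coordinate separately, with $\mathcal X$ a single point and $\mathcal H=[0,1]$. Lemma A.2 holds with $1/4$ in place of $R(t)$, because $\mathbb Eg(V')=(t-1)\bar g(U)$. The increments in Lemma A.3 are only needed for $|S|\ge b$. There we can take $\Phi=g$, since
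$$g(S+y)-g(S)=\frac{|S|}{|S|+1}(\bar y_S-y)^2\ge(\bar y_S-y)^2-\frac1b .$$
The regret enters the proof only through these two lemmas, so the proof goes through with $r=2/b$. Summing over the coordinates gives the rate.

A player's own sample mean is unbiased and independent of $h^i$. The error of the mixed estimate is therefore $(1-\beta^i)^2\,\mathbb E\|h^i-\mu\|^2$ plus a term that does not involve any report. ∎

## B Proofs on the limits of honesty

Let $h$ be the model sent to a uniformly random player. For a finitely supported $Q$, put $v_Q(z)=\mathbb E\,\ell(h,z)$, where the reports are truthful samples from $Q$. In this appendix, $L(Q)=\mathbb E_{z\sim Q}v_Q(z)$. Both quantities are polynomials in the probabilities of $Q$.

**Lemma B.1.** *For an $\epsilon$-honest mechanism and any $z$ in the support of $Q$, the derivative of $L$ in the direction $\delta_z-Q$ satisfies*
$$\big|\partial_{\delta_z-Q}L(Q)-\big(v_Q(z)-L(Q)\big)\big|\le Nn\,\epsilon\,(1+1/\lambda).$$
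*For a safe learner, the left side is zero.*

*Proof.* Fix a player $i$. For a report $Z$ made of points of the support, let $u(Z)$ be the average expected risk of the rivals' models, and let $o(Z)$ be the expected risk of $h^i$. Each such $Z$ is the true dataset with positive probability. So Definition 1 implies that $u$ and $u-\lambda_io$ each vary by at most $\epsilon$. In particular, when $\epsilon=0$ the player is indifferent between all these reports.

It follows that $o$ varies by at most $2\epsilon/\lambda$. The expected risk of $h$ is $((N-1)u+o)/N$, which therefore varies by at most $\epsilon(1+1/\lambda)$. For a safe learner it does not vary, because its maximum over $Z$ equals its mean.

By the product rule,
$$\partial_{\delta_z-Q}L(Q)=v_Q(z)-L(Q)+\sum_{p=1}^{Nn}\Big(\mathbb E\big[f_Q(h)\mid\text{sample }p\text{ equals }z\big]-L(Q)\Big).$$
Each summand is bounded in absolute value by the variation just computed. ∎

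*Proof of Theorem 6.1.* Take an $\alpha$-shattered tree of depth $d$, and put $\tau=\alpha^2/(8Nn)$. We start from a point mass and modify the distribution while walking down the tree.

At a node $(x,s)$, let $Q$ be the current distribution. If $\mathbb Eh(x)\le s$ under $Q$, turn right and put $z=(x,1)$. Otherwise turn left and put $z=(x,0)$. Then move along
$$Q_t=e^{-t}Q+(1-e^{-t})\delta_z,\qquad0\le t\le\tau .$$

Let $h^*\in\mathcal H$ be a witness for the whole path. At each node, Jensen's inequality and the shattering margin give $v_Q(z)\ge\ell(h^*,z)+\alpha^2/4$. The laws of $Nn$ samples from $Q$ and from $Q_t$ are within total variation distance $Nn\tau=\alpha^2/8$. Hence $v_{Q_t}(z)\ge\ell(h^*,z)+\alpha^2/8$ throughout the step.

Put $\Delta=L(Q_t)-f_{Q_t}(h^*)$. Since $\frac d{dt}Q_t=\delta_z-Q_t$, Lemma B.1 gives, for $t>0$,
$$\frac{d\Delta}{dt}\ge v_{Q_t}(z)-\ell(h^*,z)-\Delta-\frac{\alpha^2}{16}\ge\frac{\alpha^2}{16}-\Delta .$$
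If $\Delta_0$ denotes the initial value, then after $d$ steps
$$\Delta\ge\frac{\alpha^2}{16}\big(1-e^{-d\tau}\big)+e^{-d\tau}\Delta_0 .$$
The excess risk is at least this final value. Part (a) follows from $\Delta_0\ge-1$ by letting $d\to\infty$.

For (b), start from the point mass at $(x,1)$, where $x$ is the feature at the root, and begin the walk at the right child. Then $h^*(x)=1$, so $\Delta_0\ge0$, and $d-1$ steps remain. ∎

For Corollary 6.2 we use the sequential Rademacher complexity
$$\mathrm{Rad}_T(\mathcal H)=\sup_{\mathbf x}\ \mathbb E\sup_{h\in\mathcal H}\sum_{t\le T}\sigma_t\,h\big(\mathbf x_t(\sigma_1,\dots,\sigma_{t-1})\big),$$
where the $\sigma_t$ are independent uniform signs. We rely on two published facts.

* If $\mathrm{sfat}_\alpha(\mathcal H)<\infty$ for all $\alpha>0$, then $\mathrm{Rad}_T(\mathcal H)=o(T)$ (Rakhlin et al., 2015).
* If $\mathcal H$ is binary with Littlestone dimension $d$, then $\mathrm{Rad}_T(\mathcal H)=O(\sqrt{dT})$ (Alon et al., 2021).

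The next lemma is the standard symmetrization bound of Rakhlin et al. (2012, 2015), in the form that we need.

**Lemma B.2.** *The closed convex hull $\bar{\mathcal H}$ of $\mathcal H$ has regret $R(T)\le4\,\mathrm{Rad}_T(\mathcal H)$.*

*Proof.* By convexity of the loss, it suffices to bound the regret for linear losses $\xi(h)=c\,h(x)$ with $|c|\le2$. For a linear functional $G$, put
$$U_j(G)=\sup_{\mathbf x}\mathbb E\sup_{h\in\bar{\mathcal H}}\Big[-G(h)+4\sum_{t\le j}\sigma_th(\mathbf x_t)\Big].$$
This is convex in $G$, and $U_j\ge U_0$. For any finitely supported random loss $\xi$ with independent copy $\xi'$,
$$\min_h\mathbb E\xi(h)+\mathbb EU_j(G+\xi)\le\mathbb EU_j(G+\xi-\mathbb E\xi)\le\mathbb EU_j(G+\xi-\xi')\le\mathbb EU_j(G+2\sigma\xi)\le U_{j+1}(G).$$
By the minimax theorem and compactness, some $h\in\bar{\mathcal H}$ satisfies $\xi(h)+U_j(G+\xi)\le U_{j+1}(G)$ for all $\xi$. Play this $h$, with $G$ the sum of the past losses and $j+1$ the number of remaining rounds. The inequalities telescope, and the regret at any time is at most $U_T(0)=4\,\mathrm{Rad}_T(\mathcal H)$. ∎

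*Proof of Corollary 6.2.* Statement 2 implies statement 1, which implies statement 3 by Theorem 6.1(a). Given statement 3, apply Theorem 5.1 to $\bar{\mathcal H}$. By Lemma B.2, the excess risk is $O((\mathrm{Rad}_{Nn}(\mathcal H)+1)/(Nn))$, which tends to zero.

For binary classes this bound is $O(\sqrt{d/(Nn)})$. In the other direction, Theorem 6.1(b) gives $Nn\ge(d-1)/(256\,\delta)$ for $\delta\le1/32$. ∎

*Proof of Proposition 6.3.* Fix any finite set of points. By Lemma B.1, the identity
$$v_Q(z)=L(Q)+\partial_{\delta_z-Q}L(Q)\tag{3}$$
holds for all $Q$ with full support on this set. By continuity, it holds for all $Q$ on the set. Equivalently, $\partial_\mu L=\langle v_Q,\mu\rangle$ and $\langle\partial_\mu v_Q,Q\rangle=0$ for every signed measure $\mu$ of total mass zero.

(a) Let $q(Q)$ be the probability of the output $1$, and let $p=\Pr_Q[y=1]$. The last identity reads $(1-2p)\,\partial_\mu q=0$. Since $q$ is a polynomial, it is constant.

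(b) Let $\bar a$ and $\bar c$ be the means of $a$ and $c$ under $Q$. By (3), $L$ is a polynomial in $(\bar a,\bar c)$ alone, with $\partial_{\bar a}L=\mathbb E\theta^2$ and $\partial_{\bar c}L=-2\,\mathbb E\theta$. The definition of $L$ then gives $L=\bar a\,\partial_{\bar a}L+\bar c\,\partial_{\bar c}L$. A polynomial satisfying this equation is linear, so $\mathbb E\theta$ and $\mathbb E\theta^2$ are constant.

(c) Any two samples belong to some pair of players. The expected risk therefore does not depend on the values of any two samples, and the product rule gives $\langle\partial^2_\mu v_Q,Q\rangle=0$. Differentiating $\langle\partial_\mu v_Q,Q\rangle=0$ now yields $\partial_\mu^2L=\langle\partial_\mu v_Q,\mu\rangle=0$. So $L$ is affine, and (3) gives $v_Q(z)=L(\delta_z)$ for every $Q$. ∎
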